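\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,url}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{When Class Distribution Mismatch Helps: The Communication Complexity of Federated Semi-Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated semi-supervised learning (Fed-SSL), a client often has labels for only a few classes, while its unlabeled data contain others. This class distribution mismatch is usually treated as a defect. We show that it can reduce communication exponentially, and we determine exactly when it does. Suppose that every class is labeled somewhere. Call two classes \emph{linked} if some client has labels for one of them and data, labeled or not, from the other. If every pair is linked, the clients can come within $\epsilon$ of the test accuracy of the best of any $N$ classifiers with $\mathcal{O}(\log N)$ bits and samples. The class distributions are arbitrary and the class proportions are unknown. If a single pair is not linked, every protocol with $M$ samples per dataset needs $\Omega(N/M)$ bits in the worst case, and this is tight up to logarithms for $M\le\sqrt N$. With unlimited data the threshold moves: the cost is $\Theta(\log N)$ if every two classes occur together at some client, and $\widetilde\Theta(\sqrt N)$ otherwise. We also give a necessary and sufficient condition for efficient learning when the unlabeled data contain classes that nobody labels. The main tool is a quantitative maximum principle, which bounds the global excess error by quantities that each client can measure alone.
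\end{abstract}

\section{Introduction}

Federated learning (FL) trains a model on data that stay with the clients, and communication is its main cost \cite{mcmahan}. The task is particularly hard when the labels of different classes belong to different clients. A feature that separates two classes becomes visible only when the two are compared, and no client may be able to make that comparison on labeled data.

Clients usually have unlabeled data as well, and these may come from classes that the client has never labeled. In centralized semi-supervised learning such a mismatch can lower accuracy \cite{oliver}. Wang, Wang, Sun and Chang \cite{wang} studied it in the federated setting. They asked how knowledge of the locally unlabeled classes can be transferred from other clients, and they designed an algorithm, Fed-SHVR, that converges to a stationary point of a regularized pseudo-labeling objective. In their experiments, unlabeled data saved communication rounds, and accuracy \emph{increased} with the degree of mismatch.

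A stationarity guarantee says nothing about test accuracy, and it does not distinguish useful unlabeled data from useless ones. The question behind these observations therefore remains: \emph{for which allocations of labeled and unlabeled classes can the clients learn an accurate classifier while communicating only a few models?} We answer it for general hypothesis classes and arbitrary class distributions.

\subsection{Related Works}

Methods for clients with incomplete labels include inter-client consistency \cite{jeong}, training from positive labels only \cite{yu}, training with private label sets \cite{breitholtz}, and distillation with an extra unknown class \cite{ye}. The closest data model to ours is that of FedPU \cite{lin}. There, each client labels some classes and has unlabeled data from all of them, and a generalization bound is proved for known class priors. Known priors are also used in \cite{lu} to learn from unlabeled clients. To our knowledge, none of these works determines which class allocations permit low communication.

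The communication complexity of PAC learning was studied in \cite{balcan,daume}. One motivating example in \cite{balcan} has all positive examples at one party and all negative examples at another. That paper proves a lower bound linear in the VC dimension, and notes that a known unlabeled distribution helps for parities. Kane \emph{et al.} \cite{kane} characterize efficiently learnable hypothesis classes when a transmitted example has unit cost, and \cite{bkms} gives nearly tight bit bounds for halfspaces. The protocols for general hypothesis classes in \cite{balcan,daume,kane} transmit raw examples, so their cost in bits grows with the input dimension. They also allow any division of the data. We count bits and classify the divisions.

Our proofs use several known ideas. Recovering class probabilities from binary ones is called pairwise coupling \cite{hastie,wu}. Our local updates are the boosting steps of multicalibration \cite{hebert}, whose use for loss minimization was developed in \cite{gopalan}. Multicalibration has been extended to weak supervision \cite{futami}, and calibrating against another party's predictions is the basis of \cite{collina}. The lower bound follows the information complexity method of \cite{baryossef,bgmnw}, and one step bounds a derivative by mutual information in the spirit of \cite{barnes}. Two auxiliary protocols use linear sketches \cite{ams,ccf} and the sampling technique of \cite{br}.

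\subsection{Contributions}

\begin{itemize}
\item {\bf Classification:} We show that there are three kinds of class allocation (Table~\ref{tab:main}). The kind is decided by a condition on pairs of classes. Unlabeled data that match the local labels never change it, while mismatched unlabeled data can turn the hardest kind into the easiest.

\item {\bf Algorithm design:} We propose federated pairwise calibration (Fed-PC). Each client learns only to tell its own datasets apart. A maximum principle (Lemma~\ref{lem:max}) shows that these local predictors determine a nearly optimal multiclass classifier. The number of rounds does not depend on the hypothesis class or the input dimension. No convexity, class separation or realizability is assumed.

\item {\bf Lower bounds:} One unlinked pair makes the cost exponentially larger for every interactive protocol. This holds even if some hypothesis is perfect, the proportions are known, and the output may be any function. For some hypothesis classes, the clients must send almost as many bits as their data contain.

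\item {\bf Irrelevant classes:} We extend the characterization of efficient learning to unlabeled data containing classes that no client labels.
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case number of bits needed to compete with $N$ classifiers, with $M$ samples per dataset.}
\label{tab:main}
\begin{tabular}{lcc}
\toprule
Class allocation & $\kappa\log N\le M\le\sqrt N$ & $M$ unlimited\\
\midrule
Every pair is linked & $\Theta(\log N)$ & $\Theta(\log N)$\\
Every pair meets at a client, but some pair is not linked & $\widetilde\Theta(N/M)$ & $\Theta(\log N)$\\
Some pair meets at no client & $\widetilde\Theta(N/M)$ & $\widetilde\Theta(\sqrt N)$\\
\bottomrule
\end{tabular}
\end{table}

{\bf Synopsis:} Section~\ref{sec:pf} defines the problem and states the maximum principle. Section~\ref{sec:alg} describes Fed-PC. Section~\ref{sec:ca} states the communication bounds, and Section~\ref{sec:ex} applies them to examples. Section~\ref{sec:con} concludes. The proofs are in the appendices.

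\section{Problem Formulation}\label{sec:pf}

\subsection{Fed-SSL Learning Problem}

There are $C$ classes and $K$ clients. Class $c$ has an unknown distribution $P_c$ on an input space $\cX$, the same at every client. Let $\Delta$ be the probability simplex in $\mathbb{R}^C$, with vertices $e_1,\ldots,e_C$. For $q\in\Delta$, write $P_q=\sum_cq_cP_c$.

A \emph{pattern} assigns to each client $k$ a set $S_k\subseteq[C]$ of labeled classes and a set $U_k\subseteq[C]$ of unlabeled classes. For each $c\in S_k$, the client has a labeled dataset of $M$ samples from $P_c$. If $U_k\ne\emptyset$, it also has one unlabeled dataset of $M$ samples from $P_{\pi_k}$. All samples are independent. The pattern is known, but the proportions $\pi_k\in\Delta$ are not. We call $\pi=(\pi_k)$ \emph{admissible} if each $\pi_k$ is supported on $U_k$ and $\pi_{k,c}\ge\gamma$ for $c\in U_k$, where $0<\gamma\le1/C$ is given.

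The \emph{target} classes are $\cT=\bigcup_kS_k$, and we assume $|\cT|\ge2$. The other classes are \emph{irrelevant}. For a known test prior $w\in\Delta$ supported on $\cT$, the accuracy of $f:\cX\to\cT$ is
\[
\acc(f)=\sum_{c\in\cT}w_cP_c(f=c).
\]
Given a finite set $\cH$ of measurable classifiers, the goal is to output a classifier $\hat f$, not necessarily in $\cH$, such that
\begin{equation}\label{eq:goal}
\acc(\hat f)\ge\max_{h\in\cH}\acc(h)-\epsilon .
\end{equation}

The clients communicate by posting bits that everyone can read. Relaying these bits through a server changes the cost by a factor $\mathcal{O}(K)$. Public and private randomness and any number of rounds are allowed. The output must be a function of the transcript and the public randomness, so that the server knows it. The \emph{cost} of a protocol is the largest number of bits that it posts on any input.

A protocol \emph{succeeds} on an instance if \eqref{eq:goal} holds with probability at least $2/3$. For each $(\cX,\cH,w)$, consider the least cost of a protocol that succeeds for all $P_1,\ldots,P_C$ and all admissible $\pi$. Let $R(N,M)$ be the supremum of this cost over $(\cX,\cH,w)$ with $|\cH|\le N$, and let $R(N,\infty)=\inf_MR(N,M)$. Naming one hypothesis takes $\log_2N$ bits, so a cost of $\mathcal{O}(\log N)$ amounts to a bounded number of models.

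For distinct classes $a$ and $b$, write $a\to b$ if some client has $a\in S_k$ and $b\in S_k\cup U_k$. The pair $\{a,b\}$ is \emph{linked} if $a\to b$ or $b\to a$. It \emph{meets} if $a,b\in S_k\cup U_k$ for some $k$. A linked pair always meets.

\subsection{Local Comparisons and the Global Posterior}

A \emph{link} $\ell$ is an ordered pair of different datasets of one client, the first of which is labeled. Let $a_\ell$ be the class of the first dataset and let $q_\ell\in\Delta$ be the class proportions of the second. Thus $q_\ell$ is a vertex $e_b$ or one of the $\pi_k$. Whenever $a\to b$, there is a link with $a_\ell=a$ and $q_{\ell,b}\ge\gamma$.

Except in Theorem~\ref{thm:open}, we let $\cL$ contain one such link for each relation $a\to b$. Then $L=|\cL|<C^2$, whatever the number of clients. Let $\cQ$ be the set of tuples $q=(q_\ell)_{\ell\in\cL}$ that arise from admissible $\pi$.

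Put $\mu=\sum_cP_c$ and $z(x)=(dP_c/d\mu)(x)_{c\in[C]}\in\Delta$. The Bayes classifier maximizes $w_cz_c(x)$. The owner of link $\ell$ cannot estimate $z(x)$, but it can try to predict which of its two datasets contains $x$. The ideal score for the first dataset is $z_{a_\ell}/(z_{a_\ell}+\langle q_\ell,z\rangle)$. For a score vector $s\in[0,1]^{\cL}$, we measure the disagreement between $s$ and $z\in\Delta$ by
\begin{equation}\label{eq:g}
g_\ell(z;s,q)=(1-s_\ell)z_{a_\ell}-s_\ell\langle q_\ell,z\rangle,
\qquad
G(z;s,q)=\max_{\ell\in\cL}|g_\ell(z;s,q)| .
\end{equation}
The next lemma says that the scores determine the posterior in a stable way.

\begin{lemma}\label{lem:max}
Suppose that $\cT=[C]$ and every pair is linked. For all $q\in\cQ$, $s\in[0,1]^{\cL}$ and $z,p\in\Delta$,
\[
\|z-p\|_1\le B\max\{G(z;s,q),\,G(p;s,q)\},
\qquad B=4C(2/\gamma)^{C-1}.
\]
If $a\to b$ for all $a\ne b$, the same holds with $B=8C/\gamma$.
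\end{lemma}
\begin{proof}
See Appendix~\ref{app:max}.
\end{proof}

Two things make this harder than ordinary pairwise coupling. A link compares a class with a mixture, so errors in different classes can cancel. Also, the bound must hold up to the boundary of $\Delta$, where the class probabilities can have very different sizes.

\section{Proposed Fed-PC Algorithm}\label{sec:alg}

The algorithm uses the pattern only through the following property, with some $B\ge1$.

\begin{property}\label{prop:dec}
For all $q\in\cQ$ and $s\in[0,1]^{\cL}$, there is a class $d=d(s,q)\in\cT$ such that
\[
w_cz_c-w_dz_d\le\frac{\epsilon}{4C}+B\,G(z;s,q)
\qquad\text{for all }c\in\cT,\ z\in\Delta .
\]
\end{property}

Lemma~\ref{lem:max} implies Property~\ref{prop:dec}. To see this, let $p$ minimize $G(\cdot\,;s,q)$ on $\Delta$ and let $d$ maximize $w_dp_d$. Then $w_cz_c-w_dz_d\le\|z-p\|_1\le B\,G(z;s,q)$.

Each $g_\ell$ is linear in $z$, and $G=\max_{\|\beta\|_1\le1}\sum_\ell\beta_\ell g_\ell$. By the minimax theorem, there is a vector $\beta(s,c,q)\in\mathbb{R}^{\cL}$ with $\|\beta(s,c,q)\|_1\le1$ such that
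\begin{equation}\label{eq:cert}
w_cz_c-w_{d(s,q)}z_{d(s,q)}
\le\frac{\epsilon}{4C}+B\sum_{\ell\in\cL}\beta_\ell(s,c,q)\,g_\ell(z;s,q)
\qquad\text{for all }z\in\Delta .
\end{equation}
The weights $\beta$ solve a linear program that does not involve the data. They do not depend on $z$, so integrating \eqref{eq:cert} against $\mu$ turns each term of the sum into an expectation over the data of a single client.

Fix the maps $d$ and $\beta$. Choose one element of $\cQ$ from each cube that it meets in a grid of side $\epsilon/(4BC)$. This gives a set $\cQ_0\subseteq\cQ$ with $|\cQ_0|\le\lceil4BC/\epsilon\rceil^{LC}$. Set
\begin{equation}\label{eq:par}
\alpha=\frac{\epsilon}{16BL},\quad
T=\Big\lfloor\frac{L}{2\alpha^2}\Big\rfloor+1,\quad
n_0=\Big\lceil\frac{4\ln(40TLN|\cQ_0|)}{\alpha^2}\Big\rceil,\quad
n_1=\Big\lceil\frac{32\ln(40C|\cQ_0|)}{\epsilon^2}\Big\rceil .
\end{equation}
Let $\operatorname{rd}(t)$ be the nearest point to $t$ among the multiples of $1/(2\lceil\alpha^{-2}\rceil)$ in $[0,1]$. Everyone maintains the same score function $s:\cX\to[0,1]^{\cL}$.

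\textbf{Client Update:} For $h\in\cH$ and $q'\in\cQ_0$, define the test function
\[
\phi_{\ell,h,q'}(x)=\beta_\ell\big(s(x),h(x),q'\big)\in[-1,1].
\]
The residual of link $\ell$ on a test $\phi$ is
\begin{equation}\label{eq:rho}
\rho_\ell(\phi)=\E_{P_{a_\ell}}[\phi\,(1-s_\ell)]-\E_{P_{q_\ell}}[\phi\,s_\ell].
\end{equation}
The owner of $\ell$ estimates it by an empirical average $\hat\rho_\ell(\phi)$, without knowing $q_\ell$. If some test has a large residual, the owner posts $(h,q')$ and everyone corrects $s_\ell$. The tests depend on the whole vector $s(x)$, and this is how each client uses what the others have learned.

\textbf{Server Update:} When no client finds a large residual, the server chooses among the classifiers
\[
f_{q'}(x)=d(s(x),q'),\qquad q'\in\cQ_0 .
\]
For this it needs only the score vectors of a few labeled examples, whose number does not depend on $\cH$ or $\cX$.

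\begin{algorithm}[h]
\caption{\texttt{Proposed Fed-PC}}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} the maps $d,\beta$, the set $\cQ_0$ and the parameters \eqref{eq:par}. Set $s_\ell\equiv1/2$ for all $\ell$.
\FOR{round $t=1$ {\bfseries to} $T$}
\STATE {\bfseries \underline{Client side:}} For each link $\ell$ in parallel, its owner takes $n_0$ fresh samples from each of the two datasets and maximizes $\hat\rho_\ell(\phi_{\ell,h,q'})$ over $\cH\times\cQ_0$. It posts a maximizer if the maximum is at least $3\alpha$, and posts ``pass'' otherwise.
\STATE If every link passes, leave the loop.
\STATE For each posted $(\ell,h,q')$, everyone sets $s_\ell\leftarrow\operatorname{rd}(s_\ell+\alpha\phi_{\ell,h,q'})$, using the tests from the start of the round.
\ENDFOR
\STATE For each $c\in\cT$, one client that labels $c$ posts $s(x)$ for $n_1$ fresh samples $x$ of class $c$.
\STATE {\bfseries \underline{Server side:}} Output the $f_{q'}$, $q'\in\cQ_0$, with the largest $w$-weighted accuracy on these samples.
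\end{algorithmic}
\end{algorithm}

\begin{remark}{\rm (Local computation)
For fixed $q'$, the client step is a cost-sensitive classification problem over $\cH$. If the proportions are known, one can take $\cQ_0=\{q\}$, and each link solves one such problem per round. If they are unknown, the search over $\cQ_0$ takes time exponential in $LC$, although communication and sample size depend only on $\log|\cQ_0|$.}
\end{remark}

\section{Communication Analysis}\label{sec:ca}

\subsection{Assumptions}

The pattern, $\gamma$ and $\epsilon$ are fixed, and $N$ is large. Constants may depend on the fixed quantities, and a tilde hides powers of $\log N$. The main theorem makes two assumptions.

\begin{assumption}\label{as:closed}
Every class is labeled by some client, that is, $\cT=[C]$.
\end{assumption}

\begin{assumption}\label{as:eps}
The tolerance satisfies $0<\epsilon\le1/(4C)$.
\end{assumption}

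Assumption~\ref{as:closed} is removed in Theorem~\ref{thm:open}. Assumption~\ref{as:eps} is used only for the lower bounds. It ensures that, under a uniform prior, a learner cannot afford to confuse two classes.

\subsection{Communication Complexity of Fed-SSL}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:closed} and~\ref{as:eps}, there is a constant $\kappa$ for which the following hold.
\begin{enumerate}
\item If every pair is linked, then $R(N,M)=\Theta(\log N)$ for all $M\ge\kappa\log N$.
\item If some pair is not linked, then $R(N,M)=\Omega(N/M)$ for all $M$, and $R(N,M)=\widetilde\Theta(N/M)$ for $\kappa\log N\le M\le\sqrt N$.
\item If every pair meets, then $R(N,\infty)=\Theta(\log N)$. Otherwise $R(N,\infty)=\widetilde\Theta(\sqrt N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:max} with Theorems~\ref{thm:alg}--\ref{thm:aux} below, taking $r=1$ and $D=N$ in Theorem~\ref{thm:low}.
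\end{proof}

\begin{theorem}\label{thm:alg}
Suppose that Property~\ref{prop:dec} holds and $M\ge Tn_0+n_1$. Then Algorithm~\ref{alg:main} satisfies \eqref{eq:goal} with probability at least $0.9$. It uses at most $T+1\le128B^2L^3/\epsilon^2+2$ rounds. Its cost and the required sample size are both at most $\operatorname{poly}(B,L,C,1/\epsilon)\log N$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:alg}.
\end{proof}

If $a\to b$ for all $a\ne b$, these bounds are polynomial in $C$, $1/\gamma$ and $1/\epsilon$, and independent of $K$.

Call an instance \emph{realizable} if some $h\in\cH$ has accuracy one.

\begin{theorem}\label{thm:low}
Let Assumptions~\ref{as:closed} and~\ref{as:eps} hold. Let $w$ be uniform, and let $\pi$ be admissible and known to everyone. There is an absolute constant $D_0$ such that the following hold for all integers $r\ge1$ and $D\ge D_0$.
\begin{enumerate}
\item If some pair is not linked, there is a set of $D^r$ classifiers on $r2^D+C$ points for which succeeding on all realizable instances costs $\Omega(r^2D/M)$ bits.
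\item If some pair does not meet, there is such a set for which the cost is $\Omega(r\sqrt D)$ for every $M$.
\end{enumerate}
Moreover, $R(N,M)=\Omega(\log N)$ for every pattern and every $M$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

\begin{remark}{\rm (Model size against data size)
Take $r\le2^D$ and $M=\lceil\kappa r\log D\rceil$. A model has $r\log_2D$ bits, and all the data together have $\mathcal{O}(rD\log D)$ bits. If every pair is linked, $\mathcal{O}(r\log D)$ bits suffice. Otherwise $\Omega(rD/\log D)$ bits are needed, which is within a factor $\mathcal{O}(\log^2D)$ of sending everything.}
\end{remark}

\begin{theorem}\label{thm:aux}
There is a constant $\kappa$ such that $R(N,M)=\widetilde{\mathcal{O}}(N/M+\sqrt N)$ for $M\ge\kappa\log N$, by a protocol that uses only labeled data. If Assumption~\ref{as:closed} holds and every pair meets, then $R(N,\infty)=\mathcal{O}(\log N)$.
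\end{theorem}
\begin{proof}
See Appendix~\ref{app:aux}.
\end{proof}

Thus, if some pair is not linked and $\kappa\log N\le M\le\sqrt N$, ignoring the unlabeled data is optimal in the worst case, up to logarithms.

\begin{remark}{\rm (Combining models is necessary)
The output cannot be required to lie in $\cH$. Let $C=K=3$, $S_k=[3]\setminus\{k\}$ and $U_k=\emptyset$, so that every pair is linked. Given sets $A_1,A_2,A_3\subseteq[N]$, let $P_c$ be a point mass at a vector $x^c\in[3]^N$, determined by $A_c$, with $x^c_j=c$ exactly when $j\in A_c$. Let $\cH$ be the coordinate projections and let $w$ be uniform. If the sets have a common element and $\epsilon<1/3$, any $\hat f\in\cH$ satisfying \eqref{eq:goal} names one, and three more bits verify it. Client $k$ needs only the two sets other than $A_k$. This solves three-party number-on-the-forehead disjointness, whose randomized complexity is $\Omega(\sqrt N)$ \cite{sherstov}.}
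\end{remark}

\subsection{Unlabeled Data with Irrelevant Classes}

For $z\in\Delta$, define the \emph{view} of client $k$ as
\[
V_kz=\big((z_c)_{c\in S_k},\ \langle\pi_k,z\rangle\big),
\]
omitting the last entry if $U_k=\emptyset$. Call two vectors \emph{parallel} if they are linearly dependent. The pattern is \emph{rigid} if the following holds for every admissible $\pi$ and all $z,p\in\Delta$: if $V_kz$ and $V_kp$ are parallel for every $k$, then $(z_c)_{c\in\cT}$ and $(p_c)_{c\in\cT}$ are parallel.

\begin{theorem}\label{thm:open}
If the pattern is rigid, then for every $\epsilon>0$ there is $\kappa$ such that $R(N,M)=\mathcal{O}(\log N)$ for $M\ge\kappa\log N$. If it is not rigid, then $R(N,M)=\Omega(N/M)$ for every sufficiently small $\epsilon>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:open}.
\end{proof}

\section{Examples}\label{sec:ex}

\textbf{Example 1:} Suppose that the unlabeled data match the labels, that is, $U_k\subseteq S_k$ for all $k$. A pair is then linked, and meets, exactly when some client labels both classes. Deleting all unlabeled data leaves the pattern in the same row of Table~\ref{tab:main}.

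\textbf{Example 2:} Let $K=C$ and $S_k=\{k\}$. With matched data, $U_k=\{k\}$, the cost is $\Omega(\sqrt N)$ however many samples are available. With completely mismatched data, $U_k=[C]\setminus\{k\}$, we have $a\to b$ for all $a\ne b$. Then $\operatorname{poly}(C,1/\gamma,1/\epsilon)\log N$ bits and samples suffice. The same bound holds whenever $\cT=[C]$ and $S_k\cup U_k=[C]$ for all $k$, which includes the setting of \cite{lin}.

\textbf{Example 3:} Let one client label class 1, let a second label class 2, and let a third hold unlabeled data from both. The pair meets but is not linked, so samples and bits cannot both be $o(\sqrt N)$. Moving the unlabeled dataset to either of the first two clients makes both logarithmic. Also, links do not compose: two clients that hold only labeled data from $\{1,2\}$ and $\{2,3\}$ are in the last row of Table~\ref{tab:main}.

\textbf{Example 4:} Let $S_1=\{1\}$, $U_1=\{2,3\}$, $S_2=\{2\}$ and $U_2=\{1,3\}$, so that both clients see the irrelevant class 3. This pattern is rigid. Indeed, take $z,p$ with parallel views and write $\theta_c=z_c/(z_c+p_c)$. We may assume $z_c+p_c>0$ for $c=1,2$. If $z_3+p_3=0$, then $\theta_1=\theta_2$. Otherwise $\theta_1$ is a strict convex combination of $\theta_2,\theta_3$, and $\theta_2$ is one of $\theta_1,\theta_3$, so again $\theta_1=\theta_2$.

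Now replace $U_2$ by $\{1,4\}$, so that each client has its own irrelevant class. Choose $\theta_1\ne\theta_2$ near $1/2$ and solve $\theta_k=\langle\pi_k,\theta\rangle$, $k=1,2$, for $\theta_3,\theta_4$. The vectors $z\propto\theta$ and $p\propto\mathbf 1-\theta$ show that rigidity fails.

\section{Conclusion}\label{sec:con}

We have determined which class allocations allow Fed-SSL with communication and sample size proportional to the size of one model. When every class is labeled somewhere, each pair of classes must occur at a client that labels at least one of the two. Unlabeled data can satisfy this condition in place of missing labels, but only when they are mismatched.

The bounds are worst-case over hypothesis classes, and particular classes can be easier. We have not determined the optimal dependence on $C$, $\gamma$ and $\epsilon$, or the cost in the middle row of Table~\ref{tab:main} for finite $M>\sqrt N$.

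\appendices

\section{Proof of Lemma~\ref{lem:max}}\label{app:max}

Omit $s,q$ from the notation and put $\delta=\max\{G(z),G(p)\}$ and $\Gamma=2/\gamma$. Let $m=z+p$ and $A=\{c:m_c>0\}$, and let $\theta_c=z_c/m_c$ for $c\in A$. For a link $\ell$ with $a_\ell=a$, definition \eqref{eq:g} gives
\begin{equation}\label{eq:cross}
g_\ell(z)\big(p_a+\langle q_\ell,p\rangle\big)-g_\ell(p)\big(z_a+\langle q_\ell,z\rangle\big)
=z_a\langle q_\ell,p\rangle-p_a\langle q_\ell,z\rangle .
\end{equation}
If $a\in A$, the right side equals $m_a\sum_{j\in A}q_{\ell,j}m_j(\theta_a-\theta_j)$. Hence
\begin{equation}\label{eq:harm}
\Big|\sum_{j\in A}q_{\ell,j}m_j(\theta_a-\theta_j)\Big|
\le\delta\Big(1+\frac{\langle q_\ell,m\rangle}{m_a}\Big).
\end{equation}
For $\lambda\ge0$ and $c\in A$, define
\[
u_c(\lambda)=\theta_c-\lambda/m_c,\qquad v_c(\lambda)=\theta_c+\lambda/m_c .
\]

\emph{Step 1: one link.} Let $\lambda\ge\delta$, let $a$ maximize $u_c(\lambda)$ over $A$, and suppose that $a\to b$ with $b\in A$. For the corresponding link, \eqref{eq:harm} yields
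\[
\sum_{j\in A}q_{\ell,j}m_j\big(u_a(\lambda)-u_j(\lambda)\big)
\le\delta\Big(1+\frac{\langle q_\ell,m\rangle}{m_a}\Big)-\lambda\frac{\langle q_\ell,m\rangle}{m_a}+\lambda
\le2\lambda .
\]
Every term on the left is nonnegative and $q_{\ell,b}\ge\gamma$. Therefore
\begin{equation}\label{eq:up}
u_a(\lambda)-u_b(\lambda)\le\Gamma\lambda/m_b .
\end{equation}
Exchanging $z$ and $p$ replaces $\theta$ by $1-\theta$. So, if $b$ minimizes $v_c(\lambda)$ and $b\to a$ with $a\in A$, then
\begin{equation}\label{eq:down}
v_a(\lambda)-v_b(\lambda)\le\Gamma\lambda/m_a .
\end{equation}

\emph{Step 2: all classes.} We claim that there is a number $\theta^*$ with
\begin{equation}\label{eq:star}
m_c|\theta_c-\theta^*|\le\Lambda\qquad\text{for all }c\in A,
\end{equation}
where $\Lambda=\Gamma^{C-1}\delta$. Suppose not. Then $\max_cu_c(\Lambda)>\min_cv_c(\Lambda)$.

For $i=1,\ldots,C$, put $\lambda_i=\Gamma^{i-1}\delta$. Let $a_i$ maximize $u_c(\lambda_i)$ and let $b_i$ minimize $v_c(\lambda_i)$, taking the smallest index in a tie. For all $i,j$,
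\begin{equation}\label{eq:sep}
\theta_{a_i}\ge u_{a_i}(\lambda_i)\ge\max_cu_c(\Lambda)>\min_cv_c(\Lambda)\ge v_{b_j}(\lambda_j)\ge\theta_{b_j}.
\end{equation}
In particular, the sets $\{a_i\}$ and $\{b_i\}$ are disjoint.

The pair $\{a_i,b_i\}$ is linked, so \eqref{eq:up} or \eqref{eq:down} applies to it. In both cases
\[
\theta_{a_i}-\theta_{b_i}\le\Gamma\lambda_i\big(1/m_{a_i}+1/m_{b_i}\big).
\]
For $i<C$, this says that $u_{a_i}(\lambda_{i+1})\le v_{b_i}(\lambda_{i+1})$. By \eqref{eq:sep}, it follows that $(a_{i+1},b_{i+1})\ne(a_i,b_i)$.

The functions $u_c$ and $v_c$ are affine, so each class is the chosen maximizer, or minimizer, on an interval of $\lambda$. A class that leaves either sequence therefore never returns to it. Each of the $C-1$ transitions brings in a new class, and the two disjoint sets contain at least $C+1$ classes together. This contradiction proves \eqref{eq:star}.

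If $a\to b$ for all $a\ne b$, let $o$ maximize $m_c$. Apply \eqref{eq:up} with $\lambda=\delta$ and $b=o$; it is trivial if the maximizer is $o$ itself. For every $c\in A$, we obtain $u_c(\delta)\le u_o(\delta)+\Gamma\delta/m_o$, and so
\[
\theta_c-\theta_o\le\delta/m_c+(\Gamma-1)\delta/m_o\le\Gamma\delta/m_c .
\]
The same bound for $\theta_o-\theta_c$ follows by exchanging $z$ and $p$. In this case \eqref{eq:star} holds with $\theta^*=\theta_o$ and $\Lambda=\Gamma\delta$.

\emph{Step 3: normalization.} By \eqref{eq:star}, $|z_c-\theta^*m_c|\le\Lambda$ for every $c\in[C]$. Summing over $c$ gives $|1-2\theta^*|\le C\Lambda$. Since
\[
z_c-p_c=2(z_c-\theta^*m_c)+(2\theta^*-1)m_c
\]
and $\sum_cm_c=2$, we conclude that $\|z-p\|_1\le4C\Lambda$.

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Given the past, the tests of a round are fixed and its samples are fresh. By Hoeffding's inequality, each test has $|\hat\rho_\ell-\rho_\ell|>\alpha$ with probability at most $2e^{-n_0\alpha^2/4}$. By \eqref{eq:par} and a union bound, with probability at least $0.95$ all estimates in all rounds are accurate to $\alpha$. Similarly, with probability at least $0.95$ the server estimates every $\acc(f_{q'})$ to within $\epsilon/8$. Assume that both events hold.

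\emph{Termination.} Consider the local loss
\[
\Phi_\ell(s_\ell)=\E_{P_{a_\ell}}[(1-s_\ell)^2]+\E_{P_{q_\ell}}[s_\ell^2].
\]
It is nonnegative, starts at $1/2$, and is not affected by updates of other links. A posted test has $\rho_\ell(\phi)\ge2\alpha$ and $|\phi|\le1$, so
\[
\Phi_\ell(s_\ell+\alpha\phi)\le\Phi_\ell(s_\ell)-2\alpha\rho_\ell(\phi)+2\alpha^2\le\Phi_\ell(s_\ell)-2\alpha^2 .
\]
Clipping to $[0,1]$ does not increase $\Phi_\ell$. Rounding then moves each value by at most $\alpha^2/4$, which increases $\Phi_\ell$ by at most $\alpha^2$. Each link is thus updated at most $1/(2\alpha^2)$ times, and within $T$ rounds there is a round in which every link passes. For the final $s$,
\begin{equation}\label{eq:small}
\rho_\ell(\phi_{\ell,h,q'})\le4\alpha\qquad\text{for all }\ell\in\cL,\ h\in\cH,\ q'\in\cQ_0 .
\end{equation}

\emph{Accuracy.} Let $q$ be the true tuple of proportions, and choose $q'\in\cQ_0$ with $\|q'-q\|_\infty\le\epsilon/(4BC)$. Then $|g_\ell(z;s,q')-g_\ell(z;s,q)|\le\epsilon/(4BC)$ for all $z\in\Delta$. Fix $h\in\cH$, and apply \eqref{eq:cert} at $s(x)$, $h(x)$, $q'$ and $z(x)$. Since $\|\beta\|_1\le1$, we get
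\[
w_{h(x)}z_{h(x)}(x)-w_{f_{q'}(x)}z_{f_{q'}(x)}(x)
\le\frac{\epsilon}{2C}+B\sum_\ell\phi_{\ell,h,q'}(x)\,g_\ell\big(z(x);s(x),q\big).
\]
Integrate against $\mu$, which has mass $C$. Since $z_c\,d\mu=dP_c$, \eqref{eq:rho} and \eqref{eq:small} give
\[
\acc(h)-\acc(f_{q'})\le\frac\epsilon2+B\sum_\ell\rho_\ell(\phi_{\ell,h,q'})\le\frac\epsilon2+4BL\alpha=\frac{3\epsilon}4 .
\]
The server's selection loses at most $\epsilon/4$ more, which proves \eqref{eq:goal}.

\emph{Cost.} The loop posts at most $TL$ messages of $1+\lceil\log_2(N|\cQ_0|)\rceil$ bits. The last step posts at most $Cn_1L$ scores, each from a set of $2\lceil\alpha^{-2}\rceil+1$ values. Since $\log|\cQ_0|\le LC\log\lceil4BC/\epsilon\rceil$, the stated bounds follow from \eqref{eq:par}.

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

\subsection{The Hard Instances}

We give the construction in a form that also serves Theorem~\ref{thm:open}. Fix $\pi$. Suppose that we are given $m,\theta\in[0,1]^C$, classes $a,b\in\cT$ with $\theta_a>\theta_b$, and a prior $w$, satisfying two conditions.
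\begin{itemize}
\item[(H1)] For each client $k$, there is $\tau_k\in[0,1]$ such that $\sum_cq_cm_c\theta_c=\tau_k\sum_cq_cm_c$ for the proportion vector $q$ of each of its datasets.
\item[(H2)] We have $w_am_a=w_bm_b=\omega>0$, and $w_cm_c=0$ for all other $c$.
\end{itemize}

The domain consists of $[r]\times\{0,1\}^D$ and one extra point $\perp_c$ for each class. We say that $(i,x)$ lies in \emph{block} $i$. For $J\in[D]^r$, let $h_J(i,x)=a$ if $x_{J_i}=1$, and $h_J(i,x)=b$ otherwise. Let $h_J(\perp_c)=c$ for $c\in\cT$, and $h_J(\perp_c)=a$ for other $c$. Put $\cH=\{h_J\}$.

Draw $J$ uniformly. Independently, draw $y_{ij}$ for $i\in[r]$, $j\in[D]$ from the arcsine law, whose density on $(0,1)$ is proportional to $(u(1-u))^{-1/2}$. A sample from $P_c$ equals $\perp_c$ with probability $1-m_c$. Otherwise it is $(i,x)$, where $i$ is uniform and the bits of $x$ are independent, with mean $\theta_c$ in position $J_i$ and mean $y_{ij}$ in each other position $j$.

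The \emph{location} of a sample is its block, or the point $\perp_c$ that it equals. \emph{Column} $(i,j)$ is the list of the $j$-th bits of all samples in block $i$. Within a block, the classes differ in only one bit. Thus (H1) implies the following description of the data.
\begin{itemize}
\item[(H3)] The locations are independent of $(y,J)$. Given $(y,J)$ and the locations, all bits are independent. A bit of client $k$ in column $(i,j)$ has mean $\tau_k$ if $j=J_i$, and mean $y_{ij}$ otherwise.
\end{itemize}

For a classifier $f$ and $t\in[0,1]^D$, let $F_i(t)$ be the probability that $f(i,x)=a$ when the bits of $x$ are independent with means $t$. This function is multilinear and $|\partial_jF_i|\le1$. Write $y_i=(y_{ij})_j$ and define
\[
A(f)=\frac1r\sum_{i=1}^r\big|\partial_{J_i}F_i(y_i)\big| .
\]
In block $i$, the probabilities that $f$ is correct on classes $a$ and $b$ sum to at most $1+(\theta_a-\theta_b)\partial_{J_i}F_i(y_i)$. For $h_J$ they sum to $1+\theta_a-\theta_b$, and $h_J$ is optimal on the extra points. By (H2),
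\begin{equation}\label{eq:regret}
\acc(h_J)-\acc(f)\ge\omega(\theta_a-\theta_b)\big(1-A(f)\big).
\end{equation}

\subsection{Some Auxiliary Lemmas}

Mutual information is measured in nats, and $\TV$ denotes total variation distance.

\begin{lemma}\label{lem:col}
Consider a protocol with private randomness in which $K$ players hold $n$ bits in total. For $t\in[0,1]^K$, let $\Pi_t$ be the law of the transcript when the bits are independent and those of player $k$ have mean $t_k$. Let $I(u)$ be the mutual information between the transcript and the bits when $t=u\mathbf 1$, and let $\bar I$ be its mean under the arcsine law. Then, for all $t\in[0,1]^K$ and $u\in[0,1]$,
\[
\TV(\Pi_t,\Pi_{u\mathbf 1})\le4K(n\bar I)^{1/4}.
\]
\end{lemma}

\begin{proof}
We first move all the means together. Fix a set $E$ of transcripts and put $\psi=1_E-1/2$. For $0<u<1$, let $Z$ be the number of ones minus $nu$, divided by $u(1-u)$. Then
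\[
\frac{d}{du}\Pi_{u\mathbf 1}(E)=\E[\psi Z],\qquad \E Z=0,\qquad \E Z^2=\frac{n}{u(1-u)} .
\]
Let $\nu$ be the joint law of the transcript and the bits, and let $\nu'$ be the product of its marginals. Under $\nu'$, the mean of $\psi Z$ is zero. Also $\sum(\sqrt\nu-\sqrt{\nu'})^2\le\operatorname{KL}(\nu\|\nu')=I(u)$. By the Cauchy--Schwarz inequality,
\[
\Big|\sum(\nu-\nu')\psi Z\Big|^2\le I(u)\cdot2\sum(\nu+\nu')\psi^2Z^2=\frac{nI(u)}{u(1-u)} .
\]
Since $\int_0^1(u(1-u))^{-1/2}du<4$, integration and Jensen's inequality give
\begin{equation}\label{eq:diag}
\TV(\Pi_{u\mathbf 1},\Pi_{u'\mathbf 1})\le\sigma:=4\sqrt{n\bar I}\qquad\text{for all }u,u'\in[0,1].
\end{equation}

Next we move one mean. The inputs are independent, so the probability of each transcript factors as $\prod_k\chi_k(t_k)$, with nonnegative factors that depend on the transcript. Fix $k$, and put
\[
f_0=\chi_k(u),\quad f_1=\chi_k(t_k),\quad g_0=\prod_{l\ne k}\chi_l(u),\quad g_1=\prod_{l\ne k}\chi_l(t_k).
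\]
Each product $f_ig_j$ is a transcript law. The squared Hellinger distance $H^2(P,P')=1-\sum\sqrt{PP'}$ satisfies $H^2\le\TV\le\sqrt2H$. By \eqref{eq:diag},
\[
1-\sigma\le\sum\sqrt{f_0g_0f_1g_1}\le\frac12\sum\sqrt{f_0f_1}\,(g_0+g_1)\le1-\frac12H^2(f_0g_0,f_1g_0).
\]
Hence $\TV(f_0g_0,f_1g_0)\le2\sqrt\sigma$.

Finally, on the support of $\Pi_{u\mathbf 1}$ put $r_k=\chi_k(t_k)/\chi_k(u)$. Taking expectations under $\Pi_{u\mathbf 1}$, the last bound reads $\E(1-r_k)_+\le2\sqrt\sigma$. Therefore
\[
\TV(\Pi_t,\Pi_{u\mathbf 1})=\E\Big(1-\prod_kr_k\Big)_+\le\sum_k\E(1-r_k)_+\le2K\sqrt\sigma=4K(n\bar I)^{1/4}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sum}
There is an absolute constant $D_0$ with the following property. Let $D\ge D_0$, and let $K$ players hold at most $n$ samples in total, distributed as in (H3). If a protocol of cost $R$ outputs $\hat f$ with $\E A(\hat f)\ge3/8$, then
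\[
R\ge\frac{r^2(D-1)}{(32K)^4\,n}.
\]
\end{lemma}

\begin{proof}
Let $W$ consist of the public randomness and the locations, and let $n_i$ be the number of samples in block $i$. For given values of $(W,y,J)$, let $\Pi^J$ be the law of the transcript, and let $I_{ij}$ be its mutual information with column $(i,j)$. The columns are conditionally independent and there are at most $2^R$ transcripts. Hence $\sum_{i,j}I_{ij}\le R$.

Choose $i$ uniformly in $[r]$ and $j$ uniformly in $[D]\setminus\{J_i\}$. Let $J'$ be $J$ with $J_i$ replaced by $j$. Let $\Pi^{J,J'}$ be the transcript law obtained from $\Pi^J$ by giving column $(i,j)$ the means $\tau_k$ as well. This input law need not come from a learning instance, but the protocol is defined on it. It is symmetric in $J$ and $J'$.

Fix $W,J,i,j$ and all of $y$ except $y_{ij}$. The players can then generate all columns other than $(i,j)$ with private randomness. Lemma~\ref{lem:col} gives, for every value of $y_{ij}$,
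\[
\TV(\Pi^J,\Pi^{J,J'})\le4K\big(n_i\,\E_{y_{ij}}I_{ij}\big)^{1/4}.
\]
Given $(W,y,i)$, the pair $(J,J')$ is exchangeable. By the triangle inequality and the concavity of $(v,v')\mapsto(vv')^{1/4}$,
\begin{equation}\label{eq:tv}
\E\TV(\Pi^J,\Pi^{J'})\le8K\big(\E n_i\cdot\E I_{ij}\big)^{1/4}\le8K\Big(\frac{nR}{r^2(D-1)}\Big)^{1/4}.
\end{equation}

Now consider $Y=|\partial_jF_i(y_i)|\in[0,1]$, computed from the output. It is a function of the transcript and $(W,y,i,j)$. When the transcript is drawn from $\Pi^{J'}$, we have $\E Y=\E A(\hat f)\ge3/8$.

When it is drawn from $\Pi^J$, the transcript is independent of $j$ given $(W,y,J,i)$. Under the product law with means $y_i$, the functions $(x_j-y_{ij})/\sqrt{y_{ij}(1-y_{ij})}$ are centered and orthonormal. Bessel's inequality gives, for every classifier,
\[
\sum_jy_{ij}(1-y_{ij})\big(\partial_jF_i(y_i)\big)^2\le\tfrac14 .
\]
Separating the indices with $y_{ij}(1-y_{ij})<D^{-1/2}$, we obtain
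\[
\E Y\le\Pr\big(y_{11}(1-y_{11})<D^{-1/2}\big)+\Big(\frac{\sqrt D}{4(D-1)}\Big)^{1/2}\le\frac18
\]
for $D\ge D_0$. The left side of \eqref{eq:tv} is therefore at least $1/4$, and the lemma follows.
\end{proof}

Suppose that $\epsilon\le\omega(\theta_a-\theta_b)/4$. By \eqref{eq:regret}, a protocol that succeeds on the hard instances has $A(\hat f)\ge3/4$ with probability at least $2/3$. Thus $\E A(\hat f)\ge1/2$. There are at most $K(C+1)M$ samples, so Lemma~\ref{lem:sum} shows that its cost satisfies
\begin{equation}\label{eq:lb}
R\ge\frac{r^2(D-1)}{(32K)^4K(C+1)M}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:low}}

\emph{An unlinked pair.} Let $\{a,b\}$ be unlinked, and take $m=e_a+e_b$ and $\theta=e_a$. A client that labels $a$ has no data from $b$, so (H1) holds for it with $\tau_k=1$. For a client that labels $b$, take $\tau_k=0$. Any other client has at most one dataset that contains $a$ or $b$, and this dataset determines a valid $\tau_k$. Condition (H2) holds with $\omega=1/C$, and $\acc(h_J)=1$. The first claim is now \eqref{eq:lb}.

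\emph{A pair that does not meet.} Use the same construction. Suppose that a protocol of cost $R$ succeeds on all realizable instances for some $M$. Put $n=64(R+1)$, and consider two players. The first has $n$ samples from $P_a$ and the second has $n$ samples from $P_b$. Their data satisfy (H3) with $\tau=(1,0)$.

Let $\hat P_a$ and $\hat P_b$ be their empirical distributions. The players run the protocol on the instance in which $P_a,P_b$ are replaced by $\hat P_a,\hat P_b$. The first player simulates every client that has data from $a$, and the second simulates the rest. They can draw the required samples privately, because no client needs both classes and all other classes are known point masses.

The new instance is realized by $h_J$. Hence, with probability at least $2/3$,
\[
\hat P_a(\hat f=a)+\hat P_b(\hat f=b)\ge2-C\epsilon\ge7/4 .
\]
For fixed public randomness, the output belongs to a fixed set of at most $2^R$ classifiers. Let $\xi$ be the largest amount by which $\hat P_a(f=a)+\hat P_b(f=b)$ exceeds $P_a(f=a)+P_b(f=b)$ on this set, or zero if it never does. Each of these differences is centered and sub-Gaussian with variance proxy $1/(2n)$. Therefore $\E\xi\le\sqrt{(R+1)/n}=1/8$.

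We have $A(f)\ge0$ and $A(f)\ge P_a(f=a)+P_b(f=b)-1$ for every $f$. It follows that
\[
\E A(\hat f)\ge\tfrac23\cdot\tfrac34-\tfrac18=\tfrac38 .
\]
Lemma~\ref{lem:sum}, with two players and $2n$ samples, gives $R(R+1)=\Omega(r^2D)$. Thus $R=\Omega(r\sqrt D)$.

\emph{The logarithmic bound.} This is a standard counting argument; compare \cite{balcan}. Take any two classes $a,b$ and the classifiers $h_J$ with $D=2$ and $r=\lfloor\log_2N\rfloor$. In each block, consider only the points $x=(1,0)$ and $x=(0,1)$. Let $P_a$ and $P_b$ be uniform on those that $h_J$ labels $a$ and $b$, respectively, and put every other class $c$ at $\perp_c$. A classifier satisfying \eqref{eq:goal} agrees with $h_J$ on both points of at least $3r/4$ blocks. By Hoeffding's inequality, a fixed classifier does so for at most a fraction $e^{-r/8}$ of all $J$. Hence $2^Re^{-r/8}\ge2/3$.

\section{Proof of Theorem~\ref{thm:aux}}\label{app:aux}

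\subsection{A Protocol for Every Pattern}

We use two known results about a fixed vector $v\in\mathbb{R}^n$. Both use random linear measurements with coefficients in $\{0,\pm1\}$ and fail with probability at most $\delta$.
\begin{itemize}
\item $\mathcal{O}(\zeta^{-2}\log(1/\delta))$ measurements estimate $\|v\|_2^2$ within a factor $1\pm\zeta$ \cite{ams}.
\item For $b\ge1$, $\mathcal{O}(b\log(n/\delta))$ measurements estimate every coordinate to within $\|v\|_2/\sqrt b$ \cite{ccf}.
\end{itemize}
We take $\delta=N^{-2}$ and fresh public randomness for each use. We may assume that $M\le N$ and that $1/\epsilon$ is an integer. Let $u\ge1$ be the largest integer with $u^2\le\min\{\sqrt N,M/(\kappa\log N)\}$.

Choose one labeled dataset for each target class. Let $\hat\E$ denote expectation when $Y\sim w$ and $X$ is uniform in the dataset of class $Y$. Everyone maintains a function $p:\cX\to\mathbb{R}^{\cT}$, initially zero, and the classifier $f_p(x)=\arg\max_cp_c(x)$, with a fixed rule for ties. For $f\in\cH\cup\{f_p\}$, put
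\[
v_f=\hat\E\big[1\{f(X)=Y\}-p_{f(X)}(X)\big].
\]
Since $p_{h(x)}(x)\le p_{f_p(x)}(x)$, the empirical accuracy of any $h\in\cH$ exceeds that of $f_p$ by at most $2\|v\|_\infty$.

An \emph{update of size $t$} at $f$ adds $t\operatorname{sign}(v_f)e_{f(x)}$ to $p(x)$. If $|v_f|\ge t$, it lowers $\hat\E\|e_Y-p(X)\|_2^2$ by at least $t^2$. This quantity starts at one, so there are at most $t^{-2}$ such updates.

Pad $v$ with zeros to a length $n\le2(N+1)$ that is a power of two, and repeat the following steps.
\begin{enumerate}
\item Split the coordinates into two halves, and estimate both squared norms with $\zeta=1/(4\log_2n)$. Keep the half with the larger estimate, and continue until one coordinate $f$ remains. Each split keeps at least a fraction $(1-2\zeta)/2$ of the squared norm, so $v_f^2\ge\|v\|_2^2/(2n)$. Compute $v_f$. If $|v_f|\ge1/u$, make an update of size $1/u$ and start again.

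\item Otherwise $\|v\|_2^2\le2n/u^2$. Estimate every coordinate to within $\epsilon/16$, using $\widetilde{\mathcal{O}}(N/u^2)$ measurements. Compute $v_f$ for the coordinate with the largest absolute estimate. If $|v_f|\ge\epsilon/8$, make an update of size $\epsilon/8$ and start again. If not, then $\|v\|_\infty\le\epsilon/4$; output $f_p$.
\end{enumerate}

If no sketch fails, there are at most $U=u^2+64/\epsilon^2$ updates, and Step 2 is run at most $64/\epsilon^2+1$ times. The protocol aborts if either count is exceeded. The probability that some sketch fails is $o(1)$.

The vector $v$ equals $\sum_cw_cv^c$, where $v^c$ is known to the owner of the dataset of class $c$. The entries of $v^c$ are multiples of $\epsilon/(8uM)$, with magnitude at most $U+1$. Each measurement can therefore be computed exactly with $\mathcal{O}(\log N)$ posted bits. The total cost is
\[
\widetilde{\mathcal{O}}(u^2+N/u^2)=\widetilde{\mathcal{O}}(\sqrt N+N/M).
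\]

Each update is described by a size, a sign, and either a member of $\cH$ or the symbol $f_p$. The output thus lies in a fixed set of at most $(4N+5)^U$ classifiers. Since $M\ge\kappa u^2\log N$, Hoeffding's inequality shows the following for large $\kappa$: with probability at least $0.9$, empirical and true accuracy differ by at most $\epsilon/4$ on this set and on $\cH$. The empirical excess error is at most $\epsilon/2$, so \eqref{eq:goal} follows.

\subsection{Unlimited Data When Every Pair Meets}

Replace each input $x$ by $(h(x))_{h\in\cH}$, so that the domain is a finite set $\mathcal Z$ of size at most $C^N$. Consider the pattern with labeled sets $S_k'=S_k\cup U_k$ and no unlabeled data. All its pairs are linked. By Theorem~\ref{thm:alg}, it is learned with $\mathcal{O}(\log N)$ bits from $n=\Theta(\log N)$ samples per dataset. It suffices to deliver $n$ samples from $P_c$ to client $k$, for each $c\in U_k\setminus S_k$, at a cost of $\mathcal{O}(n)$ bits.

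The sender is a client that labels $c$. Suppose first that it knows $P_c$ and that client $k$ knows $P_{\pi_k}$. Use public randomness to draw $n'=2n|\mathcal Z|$ independent uniform points $(x_i,t_i)\in\mathcal Z\times[0,1]$. The sender and the receiver compute, respectively,
\[
I_0=\{i:t_i\le P_c(x_i)\},\qquad I_1=\{i:t_i\le P_{\pi_k}(x_i)/\gamma\}.
\]
Since $P_{\pi_k}\ge\gamma P_c$, we have $I_0\subseteq I_1$. Given $I_0$, the points $x_i$ with $i\in I_0$ are independent samples from $P_c$. The sizes $|I_0|$ and $|I_1|$ are binomial, with means $2n$ and at most $2n/\gamma$. By Chebyshev's inequality, $|I_0|\ge n$ and $|I_1|\le3n/\gamma$ except with probability at most $4/n$.

The sender posts a public random hash of the set of the first $n$ elements of $I_0$, using $\lceil n\log_2(3e/\gamma)\rceil+n$ bits. The set $I_1$ has at most $(3e/\gamma)^n$ subsets of size $n$. The receiver therefore identifies the right one except with probability $2^{-n}$.

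Now let both parties use empirical frequencies in place of $P_c$ and $P_{\pi_k}$. Each frequency has mean absolute error at most $1/(2\sqrt M)$. The probability that $I_0$ or $I_1$ changes is then at most $n'/(\gamma\sqrt M)$, which is below $1/n$ once $M$ is large enough in terms of $N$.

There are at most $KC$ transfers, and we use independent public randomness for each. The delivered datasets are within total variation distance $o(1)$ of fresh independent labeled datasets. The whole protocol thus satisfies \eqref{eq:goal} with probability at least $0.9-o(1)$.

\section{Proof of Theorem~\ref{thm:open}}\label{app:open}

\emph{Rigid patterns.} Let $\cL$ contain all links of all clients. By Theorem~\ref{thm:alg}, it suffices to prove Property~\ref{prop:dec}. Put $\eta=\epsilon/(4C)$.

Suppose that $G(z;s,q)=G(p;s,q)=0$. Any two datasets of a client form a link in some order. By \eqref{eq:cross}, every $2\times2$ minor of $(V_kz,V_kp)$ vanishes. Rigidity then gives $z_cp_d=z_dp_c$ for all $c,d\in\cT$. The tuple $(q,s,z,p)$ ranges over a compact set, so there is $\delta_0\in(0,1]$ such that
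\begin{equation}\label{eq:compact}
\max\{G(z;s,q),G(p;s,q)\}\le\delta_0
\quad\Longrightarrow\quad
|z_cp_d-z_dp_c|\le\eta^2\ \text{ for all }c,d\in\cT .
\end{equation}

Fix $s,q$ and let $Z=\{z\in\Delta:G(z;s,q)\le\delta_0\}$. Take $B=1/\delta_0$. For $z\notin Z$, the inequality in Property~\ref{prop:dec} holds for any $d$, because its left side is at most one.

If $Z\ne\emptyset$, choose $(p,d)\in Z\times\cT$ to maximize $t=w_dp_d$. Let $z\in Z$ and $c\in\cT$. If $t\le\eta$, then $w_cz_c\le\eta$. If $t>\eta$, then \eqref{eq:compact} gives
\[
t\,w_cz_c\le(w_cp_c)(w_dz_d)+\eta^2\le t\,w_dz_d+\eta^2 .
\]
In both cases $w_cz_c-w_dz_d\le\eta$, as required.

\emph{Patterns that are not rigid.} Let $\pi,z,p$ violate rigidity. Put $m=(z+p)/2$ and $\theta_c=z_c/(z_c+p_c)$, with $\theta_c=0$ if $m_c=0$. The views $V_kz$ and $V_kp$ are nonnegative and parallel, so $V_kz=\tau_kV_k(z+p)$ for some $\tau_k\in[0,1]$. This is (H1).

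There are $a,b\in\cT$ with $z_ap_b>z_bp_a$. They satisfy $m_a,m_b>0$ and $\theta_a>\theta_b$. The prior $w=(m_be_a+m_ae_b)/(m_a+m_b)$ satisfies (H2). For $\epsilon\le\omega(\theta_a-\theta_b)/4$, the bound \eqref{eq:lb} with $r=1$ and $D=N$ gives $R(N,M)=\Omega(N/M)$.

\end{document}
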